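\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\MI}{{\cal I}}

\begin{document}
\title{On the Exact Cost of Detecting Some of an\\ Unknown Number of Defective Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exact Cost of Detecting Some Defective Items}
\institute{}
\maketitle

\begin{abstract}
Among $n$ items an unknown number $d\ge\ell$ are defective, and a randomized
non-adaptive algorithm must name $\ell$ of them. Bshouty and Haddad-Zaknoon
proved that, for $\ell\le n^{1-\Omega(1)}$, this takes
$\Omega(\ell\log^2n/(\log\ell+\log\log n))$ ordinary group tests. Bshouty later
removed the denominator. Both proofs use the fact that an ordinary test is
informative only for a narrow range of $d$.

We solve the problem for counting tests, which return the number of defective
items in the pool and are informative for every $d$. For all $\ell\le n/2$ the
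test complexity is $\Theta(\ell\log^2(n/\ell)/(\log\ell+\log\log n))$. In
particular, one item costs $\Theta(\log^2n/\log\log n)$ tests. When $\ell$ and
$n/\ell$ tend to infinity, at any rates, the optimal number of tests for
success probability $\rho$ is
$$(\rho+o(1))\,\frac{\ell\ln^2(n/\ell)}{\ln\ell+\ln\ln n}.$$
The lower bound holds for every kind of test that depends only on the number of
defective items in the pool. The algorithm runs in polynomial time for
$\ell\le n^{1-\Omega(1)}$.

We also find the exact asymptotics for tests with bounded integer weights, and
for parity tests. The latter, $(\rho+o(1))\ell\ln^2(n/\ell)/(2\ln2)$, is also
the one-way communication complexity of the universal relation with $\ell$
outputs, which Kapralov et al.\ determined up to a constant factor.
\end{abstract}

\section{Introduction}
Let $[n]=\{1,\ldots,n\}$ be a set of items, of which an unknown subset $I$ of
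size $d$ is \emph{defective}. We learn about $I$ by testing pools
$Q\subseteq[n]$. An \emph{ordinary} test tells whether $Q$ meets $I$. A
\emph{parity} test returns $|Q\cap I|\bmod2$. A \emph{counting} test returns
$|Q\cap I|$; this is the model of coin weighing, also called quantitative group
testing~\cite{ER63}. An \emph{$M$-weighted} test gives each item a weight in
$\{0,\ldots,M\}$ and returns the total weight of $I$. An algorithm is
\emph{non-adaptive} if it fixes all its tests before it sees any answer.

Bshouty and Haddad-Zaknoon~\cite{BH23} studied how many ordinary tests are
needed to detect only $\ell$ of the defective items. For randomized
non-adaptive algorithms, the answer depends on what is known about $d$. With an
estimate of $d$, $O(\ell\log(n/d))$ tests suffice. Without one, their algorithm
tries all dyadic guesses in parallel and makes $O(\ell\log^2n)$ tests. For
$\ell\le n^c$, where $c<1$ is a constant, they proved the lower bound
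\begin{equation}\label{old}
\Omega\left(\frac{\ell\log^2n}{\log\ell+\log\log n}\right).
\end{equation}
Bshouty~\cite{B26} then showed that the right order is $\ell\log^2(n/\ell)$,
and asked whether the extra logarithmic factor persists for threshold and noisy
tests.

Both lower bounds rest on a weakness of the ordinary test: unless $|Q|$ is
close to $n/d$, its answer is almost certain in advance. A counting test has no
such weakness. One counting test reveals $d$, and a pool of size $n/2$ carries
about $\frac12\log d$ bits for every $d\le n/2$. So one may ask whether the
price of not knowing $d$ belongs to the test or to the problem, and what
exactly this price is.

We show that it belongs to the problem, and we compute it. The expression
in~(\ref{old}), which is not tight for ordinary tests, turns out to be the true
complexity for counting tests. With natural logarithms, and $n/\ell$ in place
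of $n$ in the numerator, its leading constant is the success probability.

\subsection{Detecting $\ell$ Defective Items when $d$ is Unknown}
Put $L=\ln(n/\ell)$ and fix a success probability $0<\rho<1$.
Figure~\ref{T1} lists the results. Each row stands for an upper bound (odd
number) and a matching lower bound (even number).

\begin{figure}[h]
\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{|c|c|c|c|}
\hline
 & Tests & All $1\le\ell\le n/2$ & $\ell\to\infty$ and $n/\ell\to\infty$\\
\hline
(1), (2) & Parity & $\Theta(\ell L^2)$ &
$(\rho+o(1))\dfrac{\ell L^2}{2\ln2}$\\
\hline
(3), (4)$\star$ & Counting &
$\Theta\left(\dfrac{\ell L^2}{\ln\ell+\ln\ln n}\right)$ &
$(\rho+o(1))\dfrac{\ell L^2}{\ln\ell+\ln\ln n}$\\
\hline
(5), (6)$\star$ & $M$-weighted &
$\Theta\left(\dfrac{\ell L^2}{\ln(M^2\ell\ln n)}\right)$ &
$(\rho+o(1))\dfrac{\ell L^2}{\ln(M^2\ell\ln n)}$\\
\hline
\end{tabular}
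\caption{Randomized non-adaptive test complexity when $d$ is unknown. In (5) we
assume $M\le n^{O(1)}$. The rows marked $\star$ are the main results. In the
first row only the constant is new.}\label{T1}
\end{figure}

\begin{itemize}
\item For (1), we put the items in random order and look for the first $\ell$
defective ones. Position $x$ matters only if the density of defective items is
at most about $\ell/x$. It therefore needs about $(\ell/x)\log_2(x/\ell)$
parity tests, and these amounts add up to about $\ell L^2/(2\ln2)$. The factor
$\rho$ is saved by serving only a random part of the range of $d$.

\item For (2), we remove the defective items one by one in random order. When
$d$ items remain, the next one to be removed is in the output with probability
at least $\rho\ell/d$. By the chain rule, the answers contain about
$\sum_d(\rho\ell/d)\log_2(n/d)$ bits. The proof applies to every one-way
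communication protocol.

\item For (3) and (5), we pack many parity tests into few counting tests, using
a construction of Lindstr\"om. Most of the packed counts may be huge and cannot
be recovered. The packing is triangular, so they do not disturb the counts that
precede them in the random order, and those are all we need.

\item For (4) and (6), counting bits is not enough, since an answer can have
$\log_2n$ bits. We reveal for free a copy of the answers with Gaussian noise of
variance about $M^2\ell L$. The noisy copy says too little about any single
item to affect the argument for (2). Given the copy, each exact answer has
entropy only about $\frac12\ln(M^2\ell L)$. This is the rate that the packing
achieves.
\end{itemize}

The theorems also cover partial knowledge of $d$. If $d_1\le d\le d_2$ is
promised, then $L^2$ in the last column becomes
$\ln^2(n/d_1)-\ln^2(n/d_2)+o(L^2)$. We do not determine the leading constant
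for bounded $\ell$, or for ordinary tests.

\subsection{Known Results}
\begin{itemize}
\item \emph{Ordinary tests.} The order $\Theta(\ell L^2)$ is proved
in~\cite{BH23,B26}. For $\ell=1$, Kawachi, Rossman and Watanabe~\cite{KRW17}
proved an $\Omega(\log^2n)$ bound for all monotone queries with yes/no answers.

\item \emph{Counting tests, all defective items.} An arbitrary set $I$ is
identified with $(2+o(1))n/\log_2n$ non-adaptive tests, and this is
optimal~\cite{ER63,L65,CM66}. A set of known size $\ell=n^\theta$, where
$0<\theta<1$, costs $(2+o(1))\ell L/\ln\ell$ tests~\cite{D75,GHKL19,FL20}. By
(3) and (4), finding the same number of items out of an unknown number costs
more by a factor $(\rho/2+o(1))L$.

\item \emph{Sampling and the universal relation.} Jowhari, Sa\u{g}lam and
Tardos~\cite{JST11}, for $\ell=1$, and Kapralov et al.~\cite{KNPWWY17}, for all
$\ell$, showed that the one-way communication problem defined in
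Section~\ref{Def} costs $\Theta(\ell L^2)$ bits. Linear queries for finding one
element are studied in~\cite{ACK21,CS21}, mainly for deterministic algorithms
with few rounds.

\item \emph{Counting tests, $\ell$ defective items.} The communication bound
implies that $\Omega(\ell L^2/\log n)$ tests are needed. Running a design for
sparse sets~\cite{GK00} at every dyadic sampling rate gives
$O(\ell L^2/\log(2\ell))$ tests. These bounds have the same order only when
$\ell=n^{\Omega(1)}$. For $\ell=1$ they are $\Omega(\log n)$ and $O(\log^2n)$.
We know of no better earlier bounds.
\end{itemize}

Several of our ingredients are borrowed. Subsampling followed by sparse
recovery is the standard design of a sampler~\cite{JST11}. BCH codes were used
with counting tests in~\cite{KKHNS19}. Lemma~\ref{pack} is Lindstr\"om's
M\"obius construction~\cite{L65,L71}, stated for unbounded coefficients. The
proof of (2) is a sharp form of the peeling argument of~\cite{KNPWWY17}, and
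noisy side information is a familiar device in information theory. The main new
step is to use such side information to separate the part of a count that can
identify an item from the part that cannot.

\subsection{Applications}
\subsubsection{Other kinds of tests.}
Suppose the answer to a pool $Q$ is produced from $|Q\cap I|$ and independent
randomness, by a rule that may change from test to test. A counting test
simulates such a test, so the lower bound (4) applies. This covers threshold,
gap-threshold and noisy tests, with arbitrary parameters. It answers the
question of~\cite{B26} on the extra logarithmic factor up to the denominator
$\log\ell+\log\log n$. By (3), no better bound holds for the whole class.

\subsubsection{Sampling from a stream.}
A streaming algorithm sees insertions and deletions of elements of a set
$I\subseteq[n]$, and then has to return $\ell$ elements of $I$. Suppose its
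random bits are free. It can store the answers of the parity tests in (1), and
on success its output is a uniformly random $\ell$-subset of $I$. Conversely,
every streaming algorithm gives a one-way protocol~\cite[Claim~2]{KNPWWY17}. So
the optimal memory is $(\rho+o(1))\ell L^2/(2\ln2)$ bits when $\ell$ and
$n/\ell$ tend to infinity.

\subsubsection{Cut queries.}
Three cut queries to a graph give the number of neighbors of a vertex $v$ in a
set $Q$. If all edges meet $v$, then every cut query is a counting test. Hence
finding one neighbor of a given vertex takes $\Theta(\log^2n/\log\log n)$
randomized non-adaptive cut queries.

\section{Definitions and Preliminary Results}\label{Def}
Throughout, $n\ge16$, $1\le\ell\le n/2$, $M\ge1$ and $\ell\le d_1\le d_2\le n$
are integers, and $0<\rho<1$ and $0<c<1$ are constants. We write
$$L=\ln\frac n\ell,\qquad W=\ln^2\frac n{d_1}-\ln^2\frac n{d_2},\qquad
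\Lambda=\ln(M^2\ell\ln n).$$
Note that $L\ge\ln2$, $W\le L^2$ and $\Lambda\ge1+\ln\ell$. The \emph{limit
regime} is $\ell\to\infty$ and $n/\ell\to\infty$.

All algorithms are randomized and non-adaptive, and the number of tests is the
maximum over the random seed. An algorithm \emph{detects $\ell$ defective
items} if, for every $I$ with $d_1\le|I|\le d_2$, it outputs an $\ell$-subset
of $I$ with probability at least $\rho$. We may assume that it never outputs
more than $\ell$ items. We say that \emph{$d$ is unknown} if $d_1=\ell$ and
$d_2=n$. In that case $W=L^2$.

In the \emph{universal relation} ${\bf UR}_\ell$, Alice has $S\subseteq[n]$,
Bob has $S'\subseteq[n]$, and they share random bits. Alice sends one message.
With probability at least $\rho$, Bob must output $\min(\ell,|S\triangle S'|)$
elements of $S\triangle S'$. In ${\bf UR}^{\subset}_\ell$ it is promised that
$S'\subset S$, and Bob knows $|S|$.

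Chernoff's bounds hold for sampling without replacement~\cite{H63}.
\begin{lemma}\label{chernoff}
Let $Z$ be the number of defective items in a uniformly random subset of a
given size, and let $0<\epsilon\le1$. If $\E[Z]\le\mu$, then
$\Pr[Z\ge(1+\epsilon)\mu]\le e^{-\epsilon^2\mu/3}$. If $\E[Z]\ge\mu$, then
$\Pr[Z\le(1-\epsilon)\mu]\le e^{-\epsilon^2\mu/2}$.
\end{lemma}

The next lemma is syndrome decoding with a checksum.
\begin{lemma}\label{syndrome}
Let $k\ge1$ and $N\ge2k$ be integers and $0<\delta<1$. There are at most
$k\log_2(eN/k)+\log_2(1/\delta)+1$ random parity tests on $[N]$ and a decoder
with the following property. For every defective set $K\subseteq[N]$, with
probability at least $1-\delta$, the decoder returns $K$ if $|K|\le k$ and FAIL
otherwise. With at most $k\lceil\log_2(N+1)\rceil+\log_2(1/\delta)+1$ tests,
the same can be done in polynomial time.
\end{lemma}
\begin{proof}
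Take $b$ uniformly random pools. Return a set of size at most $k$ that agrees
with all the answers, or FAIL if there is none. There are at most $(eN/k)^k$
such sets, and each one other than $K$ agrees with probability $2^{-b}$. This
gives the first claim.

For the second, use the parity checks of a shortened binary BCH code that
corrects $k$ errors. There are at most $k\lceil\log_2(N+1)\rceil$ checks.
Syndrome decoding gives in polynomial time at most one candidate of size at
most $k$, and the candidate is $K$ if $|K|\le k$~\cite{R06}. Accept it only if
it agrees with $\lceil\log_2(1/\delta)\rceil$ further uniformly random parity
tests.\qed
\end{proof}

Entropy $H$ and mutual information $\MI$ are measured in nats;
see~\cite{CT06} for their basic properties. We need two standard estimates.
\begin{lemma}\label{DV}
Let $X$ be a random item, $J$ a random set of items, and $F$ any random
variable. Put $\pi_j=\Pr[X=j\mid F]$ and $q=\E[\sum_{j\in J}\pi_j]$. For every
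real $\beta$,
$$\MI(X;J\mid F)\ge\beta\Pr[X\in J]-qe^\beta.$$
\end{lemma}
\begin{proof}
Let $P$ be the law of $(X,J,F)$. Let $P'$ be the law obtained by drawing
$(J,F)$ as in $P$ and then drawing $X$ from $\pi$. Then $\MI(X;J\mid F)$ is the
Kullback--Leibler divergence of $P$ from $P'$. By the Donsker--Varadhan
inequality, it is at least $\E_P[f]-\ln\E_{P'}[e^f]$ for every bounded $f$.
Take $f=\beta$ on the event $X\in J$ and $f=0$ elsewhere. Then
$\ln\E_{P'}[e^f]\le\ln(1+qe^\beta)\le qe^\beta$.\qed
\end{proof}

\begin{lemma}\label{noisy}
Let $Y$ be a random vector that takes finitely many values in $\mathbb Z^t$.
Let $Z$ be independent of $Y$, with independent $N(0,\sigma^2)$ coordinates.
Then
$$H(Y\mid Y+Z)\le\frac t2\ln\left(2\pi e\left(\sigma^2+\frac1{12}\right)\right).$$
\end{lemma}
\begin{proof}
Let $U$ be uniform on $[-1/2,1/2)^t$ and independent of $(Y,Z)$. Since $Y$ is
integral, $H(Y\mid Y+Z)$ equals the differential entropy of $Y+U$ given $Y+Z$.
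After subtracting $Y+Z$ and dropping the conditioning, this is at most the
differential entropy of $U-Z$. Each coordinate of $U-Z$ has variance
$\sigma^2+1/12$, and the Gaussian has the largest entropy for a given
variance.\qed
\end{proof}

Finally, let $D=\lfloor n/2\rfloor$. The function $\ln(n/x)/x$ decreases on
$(0,n]$. Its integral over $[d_1,d_2]$ is $W/2$, and its integral over
$[n/2,n]$ is less than $1/4$. Comparing sums with integrals gives
\begin{equation}\label{sums}
\sum_{d_1\le d\le\min(d_2,D)}\frac{\ln(n/d)}d\ge\frac W2-\frac14,
\qquad\qquad\sum_{d=\ell}^D\frac1d\le L+1.
\end{equation}

\section{Parity Tests}
This section proves the first row of Figure~\ref{T1}. Both proofs are used
again for counting tests.

We begin with the design behind the upper bounds. Fix $0<\epsilon\le1/2$. In
the upper bound proofs, constants in the $O$-notation may depend on $\epsilon$
and $c$. Put
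$$h=(1+\epsilon)\ell+h_0,\qquad\kappa=\ln^2h,\qquad
k=\lceil(1+\epsilon)(\kappa+1)\rceil.$$
Here $h_0\ge3$ depends only on $\epsilon$, and is so large that for every
$\ell$,
\begin{equation}\label{h0}
k\le(1+2\epsilon)\kappa,\qquad\kappa+1\le\epsilon h,\qquad
2he^{-\epsilon^2\kappa/3}\le\epsilon,\qquad e^{-\epsilon^2h/5}\le\epsilon.
\end{equation}

\begin{definition}
Let $\ell\le d'\le d''\le n$ be real numbers. The \emph{bucket scheme} for
$[d',d'']$ is the following. Put the items in a uniformly random order and let
$x_0=0$. For $i=1,2,\ldots$, as long as $x_{i-1}<\min(n,hn/d')$, let
$$u_i=\max\left(\frac{x_{i-1}}h,\frac n{d''}\right),\qquad
x_i=\min\left(n,\;x_{i-1}+\lceil\kappa u_i\rceil\right).$$
The \emph{bucket} $B_i$ consists of the items in positions
$x_{i-1}+1,\ldots,x_i$. Let $m$ be the number of buckets. Pad $B_i$ with dummy
non-defective items to size $N=\lfloor2ku_i\rfloor$, and make on it the tests
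of Lemma~\ref{syndrome} with parameters $k$ and $\delta=\epsilon/m$. If
$\ell\le n^c$, use the polynomial time version.
\end{definition}

Call the scheme \emph{sound} if all $m$ decoders behave as stated in
Lemma~\ref{syndrome}. For every $I$ this has probability at least $1-\epsilon$.
A bucket is \emph{overfull} if it has more than $k$ defective items. The
\emph{yield} is the set of defective items in the buckets before the first
overfull one, or in all the buckets if none is overfull. In a sound scheme we
obtain the yield by decoding $B_1,B_2,\ldots$ until the first FAIL.

\begin{lemma}\label{yield}
If $d'\le|I|\le d''$, then with probability at least $1-2\epsilon$ the yield
has at least $\ell$ items.
\end{lemma}
\begin{proof}
Let $d=|I|$, and call $B_i$ \emph{needed} if $x_{i-1}<hn/d$. The needed buckets
form an initial segment. Since $d\ge d'$, they cover either all the items or at
least $hn/d$ of them. In the first case they contain $d\ge\ell$ defective
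items. In the second case they contain at least $h\ge(1+\epsilon)\ell$ in
expectation. By Lemma~\ref{chernoff} they then contain fewer than $\ell$ with
probability at most
$$\exp\left(-\frac{\epsilon^2h}{2(1+\epsilon)^2}\right)\le
e^{-\epsilon^2h/5}\le\epsilon.$$

Since $d\le d''$, a needed bucket has $u_i\le n/d$. So it contains at most
$\kappa+1$ defective items in expectation, and all needed buckets together
contain at most $h+\kappa+1\le2h$ in expectation. Fix a position in a needed
bucket and condition on its item being defective. The rest of the bucket still
contains at most $\kappa+1$ defective items in expectation. By
Lemma~\ref{chernoff}, it contains $k$ or more with probability at most
$e^{-\epsilon^2\kappa/3}$. Summing over the positions, some needed bucket is
overfull with probability at most $2he^{-\epsilon^2\kappa/3}\le\epsilon$.\qed
\end{proof}

\begin{lemma}\label{cost}
The bucket scheme makes $O(L\ln^2(2\ell))$ tests on each bucket. The total
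number of tests is at most
$$(1+2\epsilon)^3\,\frac{\ell}{2\ln2}\left(\ln^2\frac n{d'}-\ln^2\frac
n{d''}\right)+O\big(L^2+\ell L\ln(2+L)\big).$$
\end{lemma}
\begin{proof}
Let $\lambda'=\ln(n/d')$ and $\lambda''=\ln(n/d'')$. Every $\ln u_i$ lies in
$[\lambda'',\lambda']\subseteq[0,L]$. At most $h/\kappa+1$ buckets have
$x_{i-1}<hn/d''$. Every other bucket has $u_i=x_{i-1}/h$, and unless it is the
last one, $u_{i+1}\ge(1+\kappa/h)u_i$. So for these buckets the numbers
$\ln u_i$ increase in steps of at least
$$\gamma=\ln\left(1+\frac\kappa h\right)\ge\frac\kappa{h+\kappa}
\ge\frac\kappa{(1+\epsilon)h}.$$
Hence $m\le h/\kappa+2+L/\gamma=O(hL/\kappa)$. For each such bucket except the
last, $\gamma\ln u_i$ is at most the integral of $y$ over
$[\ln u_i,\ln u_{i+1}]$. Therefore
\begin{equation}\label{sumu}
\sum_{i=1}^m\ln u_i\le\frac{(\lambda')^2-(\lambda'')^2}{2\gamma}
+\left(\frac h\kappa+2\right)L.
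\end{equation}

We have $\log_2(1/\delta)=O(\ln h+\ln(2+L))=O(k\ln(2+L))$. If $\ell\le n^c$,
then also $\ln k=O(\ln\ln n)=O(\ln(2+L))$. So in both versions of
Lemma~\ref{syndrome}, the number of tests on $B_i$ is at most
$$k\log_2u_i+O(k\ln(2+L)).$$
This is $O(kL)=O(L\ln^2(2\ell))$. Now sum over $i$ and use~(\ref{sumu}). Since
$km=O(\ell L)$ and
$k/\gamma\le(1+2\epsilon)(1+\epsilon)h\le(1+2\epsilon)^3\ell+O(1)$, the second
claim follows.\qed
\end{proof}

The next theorem gives (1) in Figure~\ref{T1}.
\begin{theorem}\label{PU}
One can detect $\ell$ defective items with $O(\ell L^2)$ parity tests. In the
limit regime,
$$\frac{\rho\ell W}{2\ln2}+o(\ell L^2)$$
parity tests suffice. If $\ell\le n^c$, the algorithm runs in polynomial time.
\end{theorem}
\begin{proof}
Let $\epsilon\le(1-\rho)/4$. The map $d\mapsto\ln^2(n/d)$ takes $[d_1,d_2]$
onto an interval of length $W$. Cut this interval into
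$P=\lceil1/\epsilon\rceil$ closed pieces of equal length. Choose
$\lceil(\rho+4\epsilon)P\rceil$ cyclically consecutive pieces, starting from a
uniformly random one. They form at most two intervals, of total length at most
$(\rho+5\epsilon)W$. These correspond to at most two ranges $[d',d'']$. Run the
bucket scheme for each range, with the same random order. Among the decoded
items, output the $\ell$ that come first in this order.

With probability at least $\rho+4\epsilon$, one of the ranges contains $|I|$.
Given the ranges, some scheme is unsound with probability at most $2\epsilon$.
By Lemma~\ref{yield}, a scheme whose range contains $|I|$ has too small a yield
with probability at most $2\epsilon$. So the algorithm succeeds with
probability at least $\rho$.

By Lemma~\ref{cost}, the number of tests is at most
\begin{equation}\label{b}
b=(\rho+5\epsilon)(1+2\epsilon)^3\,\frac{\ell W}{2\ln2}
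+O\big(L^2+\ell L\ln(2+L)\big).
\end{equation}
For fixed $\epsilon$ this is $O(\ell L^2)$, and in the limit regime the last
term is $o(\ell L^2)$. Letting $\epsilon$ tend to $0$ slowly enough gives the
second claim.\qed
\end{proof}

The algorithm refers to items only through their positions. By symmetry, its
output on success is a uniformly random $\ell$-subset of $I$.

We turn to the lower bound, which gives (2) in Figure~\ref{T1}.
\begin{theorem}\label{PL}
Detecting $\ell$ defective items requires at least
$\rho\ell W/(2\ln2)-O(\ell L)$ parity tests. In the limit regime, the one-way
communication complexity of each of ${\bf UR}_\ell$ and
${\bf UR}^\subset_\ell$ is $(\rho+o(1))\ell L^2/(2\ln2)$ bits.
\end{theorem}
\begin{proof}
Consider a protocol with messages of at most $t$ bits that succeeds with
probability at least $\rho$ whenever $S'\subset S$, $|S|=D$ and
$d_1\le|S\setminus S'|\le d_2$. An algorithm with $t$ parity tests gives such a
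protocol: Alice sends the answers for $S$, and Bob adds the answers for $S'$.

Fix the seed. Let $X_1,\ldots,X_D$ be a uniformly random sequence of distinct
items, and let $S_d=\{X_1,\ldots,X_d\}$. Let $\Pi$ be Alice's message on $S_D$.
For $\ell\le d\le D$, let $J_d$ be Bob's output when he holds
$S_D\setminus S_d$ and receives $\Pi$. We may assume $|J_d|\le\ell$. Put
$c_d=\E[|J_d\cap S_d|]$ and $F_d=(X_{d+1},\ldots,X_D)$.

Given $S_d$ and $F_d$, the set $J_d$ is fixed and $X_d$ is uniform in $S_d$. So
$\Pr[X_d\in J_d]=c_d/d$. Given only $F_d$, the item $X_d$ is uniform among at
least $n/2$ items. So Lemma~\ref{DV} applies with $q\le2\ell/n$, and we take
$\beta=\ln(n/d)$. Since $J_d$ is a function of $(\Pi,F_d)$, the chain rule
gives
$$(t+1)\ln2\ge H(\Pi)\ge\sum_{d=1}^D\MI(X_d;\Pi\mid F_d)\ge
\sum_{d=\ell}^D\left(\frac{c_d}d\ln\frac nd-\frac{2\ell}d\right).$$
Now average over the seed. The average of $c_d$ is at least $\rho\ell$ for
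$d_1\le d\le\min(d_2,D)$, and is nonnegative for the other $d$.
By~(\ref{sums}), $t\ln2\ge\rho\ell W/2-O(\ell L)$. This proves all the lower
bounds.

For the upper bound on ${\bf UR}_\ell$, the players simulate parity tests on
$S\triangle S'$ as above. They use Theorem~\ref{PU} for unknown $d$, with
success probability $\rho+\epsilon$. They also use Lemma~\ref{syndrome} with
$N=n$, $k=\ell$ and $\delta=\epsilon$, which costs $O(\ell L)$ bits. Bob
outputs the result of the latter unless it is FAIL, and otherwise the result of
the former. Finally, let $\epsilon$ tend to $0$ slowly.\qed
\end{proof}

When $d$ is unknown, Theorem~\ref{PL} gives $\Omega(\ell L^2)$ tests once $L$
exceeds a constant. For bounded $L$ the same order follows from the sets of
size $\ell$, since $2^t\ge\rho{n\choose\ell}\ge\rho2^\ell$.

\section{Counting and Weighted Tests}
This section proves the main results. A counting test is a $1$-weighted test,
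so we treat the last two rows of Figure~\ref{T1} together.

The upper bound needs one more tool. It is essential that the integers $z_j$
below are not assumed to be bounded.
\begin{lemma}\label{pack}
Let $a\ge0$ be an integer and $R=a/2+\lfloor\log_2M\rfloor+2^{-a}$. For every
$m$ there are vectors $v_1,\ldots,v_m$ with at most $m/R+2^a$ coordinates and
entries in $\{0,\ldots,M\}$, with the following property. For all integers
$z_1,\ldots,z_m$ and every $i$, the parity of $z_i$ can be computed in
polynomial time from $\sum_{j=1}^mz_jv_j$ and $z_1,\ldots,z_{i-1}$.
\end{lemma}
\begin{proof}
It is enough to construct $R2^a$ vectors with $2^a$ coordinates. For general
$m$, take $\lceil m/(R2^a)\rceil$ copies on disjoint sets of coordinates and
drop the surplus vectors.

Index the coordinates by the sets $T\subseteq[a]$. Index the vectors by the
pairs $(S,r)$ with $S\subseteq[a]$ and
$0\le r<\lfloor\log_2M\rfloor+\max(|S|,1)$. There are
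$2^a\lfloor\log_2M\rfloor+a2^{a-1}+1=R2^a$ such pairs. The set $S$ has
$2^{\max(|S|,1)-1}$ subsets of even size. So there is a function $f_{S,r}$ from
the subsets of $S$ to $\{0,\ldots,M\}$ that vanishes on the subsets of odd size
and whose values sum to $2^r$. Define
$$v_{S,r}(T)=f_{S,r}(T\cap S),\qquad
\psi_S(v)=\sum_{T\subseteq S}(-1)^{|T|}v(T).$$
Then $\psi_S(v_{S,r})=2^r$. If $S\not\subseteq S'$, then
$\psi_S(v_{S',r'})=0$, because for $x\in S\setminus S'$ the terms of $T$ and
$T\triangle\{x\}$ cancel.

Order the pairs by non-increasing $|S|$, and order those with the same $S$ by
increasing $r$. Suppose the coefficients before $(S,r)$ are known. Subtract
their contribution from the sum and apply $\psi_S$. Every remaining pair
$(S',r')$ with $S'\ne S$ has $|S'|\le|S|$, and so contributes $0$. The result
is $\sum_{r'\ge r}2^{r'}z_{S,r'}$. Divide it by $2^r$ and reduce modulo
$2$.\qed
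\end{proof}

The next theorem gives (3) and (5) in Figure~\ref{T1}.
\begin{theorem}\label{CU}
Let $M\le n^{O(1)}$. One can detect $\ell$ defective items with
$O(\ell L^2/\Lambda)$ $M$-weighted tests. In the limit regime,
$$\frac{\rho\ell W}\Lambda+o\left(\frac{\ell L^2}\Lambda\right)$$
such tests suffice. If $\ell\le n^c$, the algorithm runs in polynomial time.
\end{theorem}
\begin{proof}
We simulate each of the at most two bucket schemes in Theorem~\ref{PU}. Let
$Q_{i,s}\subseteq B_i$ be the $s$th pool of bucket $B_i$, if it has one. By
Lemma~\ref{cost}, $s\le g$ for some $g=O(L\ln^2(2\ell))$.

Fix $s$. The pools $Q_{i,s}$ lie in different buckets, so they are disjoint.
Assign to them, in the order of the buckets, the vectors of Lemma~\ref{pack},
and let $v_{i,s}$ be the vector of $Q_{i,s}$. Make one weighted test for each
coordinate of these vectors. In this test, the weight of an item of $Q_{i,s}$
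is that coordinate of $v_{i,s}$, and items in none of these pools have weight
$0$. The vector of answers is
$$\sum_i|Q_{i,s}\cap I|\;v_{i,s}.$$

Suppose the scheme is sound and $B_1,\ldots,B_{i-1}$ have been decoded without
FAIL. Then we know the integers $|Q_{j,s}\cap I|$ for all $j<i$ and all $s$.
Lemma~\ref{pack} gives the parity of $|Q_{i,s}\cap I|$ for every $s$, so we can
run the decoder of $B_i$. By induction we obtain the yield. As in
Theorem~\ref{PU}, the algorithm succeeds with probability at least $\rho$.

With $b$ as in~(\ref{b}), the number of tests is at most $b/R+2g2^a$. Choose
$$a=\max\left(0,\left\lfloor\log_2(\ell L/\Lambda^4)\right\rfloor\right).$$
Since $\ln n=L+\ln\ell\le L(1+2\ln\ell)$, we have
$\ln(M^2\ell L)\ge\Lambda-\ln(2\Lambda)$. Therefore
$$R\ge\frac12\log_2(M^2\ell L)-2\log_2\Lambda-\frac32\ge
\frac\Lambda{2\ln2}-O(\ln(2\Lambda)).$$
Also $R\ge1$. Thus $R=\Omega(\Lambda)$ always, and
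$R\ge(1-o(1))\Lambda/(2\ln2)$ in the limit regime.

For the second term, we use $\ln(2\ell)\le\Lambda$ and
$\Lambda=O(\ln n)=O(L\ln(2\ell))$. They give
$$g2^a\le g+\frac{g\ell L}{\Lambda^4}=
O\left(\frac{\ln^3(2\ell)}\ell+\frac1\Lambda\right)\frac{\ell L^2}\Lambda.$$
This is $O(\ell L^2/\Lambda)$ always, and $o(\ell L^2/\Lambda)$ in the limit
regime. Both claims now follow from~(\ref{b}), the second by letting $\epsilon$
tend to $0$ slowly.\qed
\end{proof}

It remains to prove the matching lower bound. We first give an explicit
inequality. It allows negative weights and puts no limit on $M$.
\begin{theorem}\label{CL}
Let $0<\epsilon\le1/2$ and $L\ge1/\epsilon$. Suppose an algorithm detects
$\ell$ defective items with $t$ tests whose weights are integers in $[-M,M]$.
Then
$$t\ge\frac{\ell\,(\rho W-13\epsilon L^2)}{\Lambda+2\ln(6/\epsilon)}.$$
\end{theorem}
\begin{proof}
We may assume $t\le\ell L^2$, since otherwise the claim is clear. Fix the seed.
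Let $w_j\in[-M,M]^t$ be the vector of weights of item $j$. Then
\begin{equation}\label{dist}
\|w_i-w_j\|^2\le4M^2\ell L^2\qquad\mbox{for all }i,j\in[n].
\end{equation}
Let $X_1,\ldots,X_D$ be a uniformly random sequence of distinct items, and let
$S_d=\{X_1,\ldots,X_d\}$. The vector of answers on $S_d$ is
$Y_d=w_{X_1}+\cdots+w_{X_d}$. For $\ell\le d\le D$, let $J_d$ be the output of
the algorithm on $Y_d$, and put $c_d=\E[|J_d\cap S_d|]\le\ell$. Given $S_d$,
the set $J_d$ is fixed and $X_d$ is uniform in $S_d$. So
\begin{equation}\label{hit}
\Pr[X_d\in J_d]=\frac{c_d}d.
\end{equation}

\medskip\noindent\emph{Step 1: The noisy copy.} Let $Z\in\mathbb R^t$ be
independent of the sequence, with independent $N(0,\sigma^2)$ coordinates,
where
$$\sigma^2=\frac{2M^2\ell L}{\epsilon^2}\le\frac{2e^\Lambda}{\epsilon^2}.$$
Put $V=Y_D+Z$ and $F_d=(V,X_{d+1},\ldots,X_D)$. Since $2\pi e(2+1/12)<36$,
Lemma~\ref{noisy} gives
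\begin{equation}\label{up}
H(Y_D\mid V)\le\frac t2\left(\Lambda+2\ln\frac6\epsilon\right).
\end{equation}
On the other hand, $Y_d=Y_D-w_{X_{d+1}}-\cdots-w_{X_D}$. So $J_d$ is a function
of $(Y_D,F_d)$, and by the chain rule,
\begin{equation}\label{chain}
H(Y_D\mid V)\ge\sum_{d=1}^D\MI(X_d;Y_D\mid F_d)\ge
\sum_{d=\ell}^D\MI(X_d;J_d\mid F_d).
\end{equation}

\medskip\noindent\emph{Step 2: The noisy copy does not locate $X_d$.} Fix $d$,
and put $\pi_j=\Pr[X_d=j\mid F_d]$ and $q=\E[\sum_{j\in J_d}\pi_j]$. We show
that
\begin{equation}\label{q}
q\le\frac{2\ell}n\,e^{2\epsilon L}.
\end{equation}
Let $s=1/\epsilon\ge2$. Let $\tau_j$ be the probability that $X_d=j$ given $V$
and \emph{all} the items $X_i$ with $i\ne d$. Then $\pi_j=\E[\tau_j\mid F_d]$,
so $\E[\pi_j^s]\le\E[\tau_j^s]$ by Jensen's inequality.

Condition on the items $X_i$ with $i\ne d$. Then $X_d$ is uniform on a set $G$
of $N=n-D+1\ge n/2$ items, and knowing $V$ is the same as knowing $w_{X_d}+Z$.
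Let $\phi_j$ be the density of $w_j+Z$, and let
$\bar\phi=\frac1N\sum_{i\in G}\phi_i$. The observation $w_{X_d}+Z$ has density
$\bar\phi$. At the observed point, $\tau_j=\phi_j/(N\bar\phi)$ for $j\in G$,
and $\tau_j=0$ for $j\notin G$. Completing the square and using~(\ref{dist}),
$$\int\phi_j^s\,\phi_i^{1-s}=
\exp\left(\frac{s(s-1)\|w_i-w_j\|^2}{2\sigma^2}\right)
\le\exp(s^2\epsilon^2L)=e^L.$$
The function $x\mapsto x^{1-s}$ is convex. So for $j\in G$, the conditional
expectation of $\tau_j^s$ is
$$N^{-s}\int\phi_j^s\,\bar\phi^{\,1-s}\le
N^{-s}\cdot\frac1N\sum_{i\in G}\int\phi_j^s\,\phi_i^{1-s}\le N^{-s}e^L.$$
Summing over $j$ and removing the conditioning, we get
$\E[\sum_j\pi_j^s]\le N^{1-s}e^L$. By H\"older's inequality and
$|J_d|\le\ell$,
$$q\le\ell^{1-\epsilon}\Big(\E\Big[\sum_j\pi_j^s\Big]\Big)^\epsilon\le
\left(\frac\ell N\right)^{1-\epsilon}e^{\epsilon L}
\le\frac{2\ell}n\,e^{2\epsilon L}.$$
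This is~(\ref{q}).

\medskip\noindent\emph{Step 3: Summing over $d$.} Apply Lemma~\ref{DV} with
$\beta=\ln(n/d)-2\epsilon L$. By (\ref{hit}), (\ref{q}) and $c_d\le\ell$,
$$\MI(X_d;J_d\mid F_d)\ge\frac{c_d}d\ln\frac nd-\frac\ell d\,(2\epsilon L+2).$$
Combine this with (\ref{up}) and (\ref{chain}), and average over the seed. The
average of $c_d$ is at least $\rho\ell$ for $d_1\le d\le\min(d_2,D)$, and is
nonnegative for the other $d$. By~(\ref{sums}),
$$t\left(\Lambda+2\ln\frac6\epsilon\right)\ge
\ell\left(\rho W-\frac12-4(\epsilon L+1)(L+1)\right).$$
Since $L\ge1/\epsilon\ge2$, we have $4(\epsilon L+1)(L+1)\le12\epsilon L^2$ and
$1/2\le\epsilon L^2$. The theorem follows.\qed
\end{proof}

We conclude with (4) and (6) in Figure~\ref{T1}.
\begin{theorem}\label{main}
In the limit regime, detecting $\ell$ defective items requires at least
$\rho\ell W/\Lambda-o(\ell L^2/\Lambda)$ $M$-weighted tests. If $d$ is unknown,
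then $\Omega(\ell L^2/\Lambda)$ such tests are required for all large $n$ and
all $1\le\ell\le n/2$.

In particular, when $d$ is unknown, the optimal number of counting tests is
$\Theta(\ell\log^2(n/\ell)/(\log\ell+\log\log n))$, and in the limit regime it
is
$$(\rho+o(1))\,\frac{\ell\ln^2(n/\ell)}{\ln\ell+\ln\ln n}.$$
\end{theorem}
\begin{proof}
In the limit regime both $L$ and $\Lambda$ tend to infinity. The first claim is
then Theorem~\ref{CL} with $\epsilon=\max(1/L,1/\Lambda)$.

Let $d$ be unknown, so that $W=L^2$. If $L\ge26/\rho$, the second claim is
Theorem~\ref{CL} with $\epsilon=\rho/26$. Otherwise $L=O(1)$ and
$\ell=\Omega(n)$. On defective sets of size $\ell$, a test has at most
$M\ell+1$ possible answers. So for each seed, an algorithm with $t$ tests is
correct on at most $(M\ell+1)^t$ of these sets. Hence
$(M\ell+1)^t\ge\rho{n\choose\ell}\ge\rho2^\ell$, and
$t=\Omega(\ell/\Lambda)=\Omega(\ell L^2/\Lambda)$.

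The last statement is the case $M=1$, together with Theorem~\ref{CU}.\qed
\end{proof}

\end{document}
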